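\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Owhp}{\mathcal{O}_{\mathrm{w.h.p}}}

\title{Scaling positive random matrices: a short proof of concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landa proved that the factors that scale a positive, bounded random matrix to given row and column sums concentrate around the factors that scale its mean. The difficult part of the proof is a deterministic estimate of the distance from an approximate scaling to an exact one. We show that if the two vectors of column factors are normalized to have the same sum, this estimate follows from one inequality for the columns and one for a single row. It needs no a priori bounds on the factors, no contraction theorem, and no linearization. We recover Landa's theorem with the same hypotheses and the same probability, and with a smaller error. For entries in $[a,b]$, the constant $1+2(b/a)^{7/2}$ becomes $2b/a$, and the factors involving the smallest prescribed sums disappear.
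\end{abstract}

\section{Introduction}
Fix positive vectors $\br\in\mathbb{R}^M$ and $\bc\in\mathbb{R}^N$ with a common total $s=\|\br\|_1=\|\bc\|_1$. The matrix scaling problem asks for multipliers of the rows and columns of a matrix that turn its row sums into $\br$ and its column sums into $\bc$; the survey~\cite{idel} describes its history and uses. We write $D(\bv)$ for the diagonal matrix with diagonal $\bv$, and we read inequalities between vectors entrywise. A \emph{line sum} is a row sum or a column sum.

\begin{defn}[Scaling factors]
Positive vectors $(\bx,\by)$ are \emph{scaling factors} of $A\in\mathbb{R}^{M\times N}$ if $D(\bx)AD(\by)$ has row sums $\br$ and column sums $\bc$, that is,
\begin{equation}\label{eq:scaling}
x_i(A\by)_i=r_i \quad (i\in[M]),\qquad\qquad y_j(A^T\bx)_j=c_j \quad (j\in[N]).
\end{equation}
\end{defn}

The only fact about matrix scaling that we take from the literature is the following.

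\begin{thm}[Existence, Sinkhorn~\cite{sinkhorn}]\label{thm:existence}
Every $M\times N$ matrix with positive entries has a pair of scaling factors.
\end{thm}

If $(\bx,\by)$ is such a pair, so is $(\alpha\bx,\alpha^{-1}\by)$ for every $\alpha>0$. Hence $\|\by\|_1$ may be given any positive value.

Now let $\tA$ be a random matrix with entries in $[a,b]$, where $a>0$, and let $(\bx,\by)$ be scaling factors of $A=\mathbb{E}[\tA]$. Landa~\cite[Theorem~3]{landa} proved that, under independence within each row and within each column, $\tA$ has scaling factors $(\tx,\ty)$ that are entrywise close to $(\bx,\by)$ with high probability. In that proof, Hoeffding's inequality shows that $(\bx,\by)$ scales $\tA$ approximately, and a stability lemma~\cite[Lemma~9]{landa} passes from the approximate scaling to an exact one. The lemma, which is most of the work, quantifies Sinkhorn's uniqueness argument~\cite{sinkhorn}. Its proof first bounds the extreme values of the ratios $\widetilde{x}_i/x_i$ and $\widetilde{y}_j/y_j$, with the help of a priori bounds on the individual factors. It then controls the oscillation of these ratios by four averaged estimates. Finally, it chooses $\alpha$ and locates the ratios by means of geometric means of their extremes.

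Other stability estimates are available. Landa and Cheng~\cite[Lemma~A.2]{landacheng} use extreme ratios for symmetric matrices with zero diagonal and unit prescribed sums. Duan, Lyu and Powell~\cite[Theorem~2.5]{dlp} linearize the scaling equations and apply a fixed-point argument; they allow zero entries, but require the error in the line sums to lie below a threshold that depends on the matrix. A third approach, due to Franklin and Lorenz~\cite{fl} and used for empirical Sinkhorn potentials by Belomestny~\cite{belomestny}, rests on Birkhoff's contraction theorem for Hilbert's projective metric~\cite{birkhoff}. For small errors it gives a bound of the same order as ours. However, that bound concerns logarithms modulo constants. After the contraction theorem one must still fix $\alpha$, exponentiate, and treat separately the range in which the exponential is too large.

Our contribution is a proof of stability that consists of the two displays~\eqref{eq:column} and~\eqref{eq:row} below. We fix $\alpha$ at the outset by requiring $\|\ty\|_1=\|\by\|_1$. The column sums give an inequality $t\ty\geq\by$, where $t$ is the quantity to be bounded. By the normalization, the nonnegative vector $t\ty-\by$ has total mass exactly $(t-1)\|\by\|_1$. Any row of a positive matrix sees a fixed fraction of this mass, so one row sum yields a linear inequality for $t$.

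The division into a probabilistic and a deterministic step, and the application of Hoeffding's inequality, are Landa's. Examining the row with the extreme ratio comes from Sinkhorn and Landa, and bounding a positive kernel below by a multiple of total mass is Doeblin's classical device for Markov chains. What we add is the use of the normalization to finish the argument at that one row, which makes the a priori bounds on individual factors, the oscillation estimates and the final recentering unnecessary. Section~\ref{sec:results} states the theorem and its two asymptotic consequences, Section~\ref{sec:example} tests the stability constant on an example, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

\subsection{Concentration of the scaling factors}
Given scaling factors $(\bx,\by)$ of $A$ and $(\tx,\ty)$ of $\tA$, denote the largest relative error by
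\[
\mathcal{E}=\max\left\{\max_{i\in[M]}\frac{|\widetilde{x}_i-x_i|}{x_i},\ \max_{j\in[N]}\frac{|\widetilde{y}_j-y_j|}{y_j}\right\}.
\]

\begin{thm}[Concentration]\label{thm:main}
Let $\tA$ be a random $M\times N$ matrix such that the entries of any one row are independent, and so are the entries of any one column. Assume that $0<a_{i,j}\leq\tA_{i,j}\leq b_{i,j}$ almost surely, and put
\[
a=\min_{i,j}a_{i,j},\qquad b=\max_{i,j}b_{i,j},\qquad d=\max_{i,j}(b_{i,j}-a_{i,j}),\qquad C_p=\frac{\sqrt{2}\,bd}{a^2}.
\]
Let $(\bx,\by)$ be any scaling factors of $A=\mathbb{E}[\tA]$, and let $(\tx,\ty)$ be the scaling factors of $\tA$ with $\|\ty\|_1=\|\by\|_1$. Then, for every $\delta\in(0,1]$, the bound
\begin{equation}\label{eq:main}
\mathcal{E}\leq\frac{2b}{a}\,\delta
\end{equation}
holds with probability at least
\begin{equation}\label{eq:prob}
1-2M\exp\left(-\frac{\delta^2s^2}{C_p^2\|\bc\|_2^2}\right)-2N\exp\left(-\frac{\delta^2s^2}{C_p^2\|\br\|_2^2}\right).
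\end{equation}
\end{thm}

If $d=0$, then $\tA=A$ almost surely, and the exponentials are read as $0$.

Theorem~\ref{thm:main} contains~\cite[Theorem~3]{landa}. That result has the same hypotheses on $\tA$, takes the pair $(\bx,\by)$ with $\|\bx\|_1=\|\by\|_1$, and asserts that some scaling factors of $\tA$ satisfy, for every $\delta\in(0,1]$ and with probability at least~\eqref{eq:prob},
\[
\max_i\frac{|\widetilde{x}_i-x_i|}{x_i}\leq\frac{C_e\delta s}{M\min_i r_i},\qquad
\max_j\frac{|\widetilde{y}_j-y_j|}{y_j}\leq\frac{C_e\delta s}{N\min_j c_j},\qquad
C_e=1+2\left(\frac ba\right)^{7/2}.
\]
Both bounds follow from~\eqref{eq:main}, since $2b/a\leq C_e$, $M\min_i r_i\leq s$ and $N\min_j c_j\leq s$. Note that our pair $(\tx,\ty)$ does not depend on $\delta$. The whole proof of Theorem~\ref{thm:main} is in Sections~\ref{sec:lemmas} and~\ref{sec:mainproof}.

\subsection{Asymptotic rate for the scaling factors}
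Consider a sequence of such problems indexed by $N\to\infty$. The quantities $M$, $\br$, $\bc$ and $\tA$ vary with $N$, while $a$ and $b$ stay fixed. As in~\cite{landa}, we write $X_N=\Owhp(\gamma_N)$ if $\Pr\{X_N\leq C\gamma_N\}\to1$ for some constant $C$, and we set
\[
\rho_1=\frac{\max\{\|\br\|_2,\|\bc\|_2\}}{s},\qquad
\rho_2=\frac{s}{\min\{M\min_i r_i,\ N\min_j c_j\}},\qquad
\rho_3=\frac{\sqrt{MN}\max_{i,j}r_ic_j}{s}.
\]
Let also $n=\max\{M,N\}$.

\begin{cor}[Rate for the factors]\label{cor:factors}
In the setting of Theorem~\ref{thm:main}, $\mathcal{E}=\Owhp(\rho_1\sqrt{\log n})$.
\end{cor}

The rate in~\cite[Theorem~4]{landa} is larger by the factor $\rho_2\geq1$.

\subsection{Asymptotic rate for the scaled matrix}
Let $P=D(\bx)AD(\by)$ and $\tP=D(\tx)\tA D(\ty)$ be the two scaled matrices.

\begin{cor}[Rate in operator norm]\label{cor:matrix}
If, in addition, all entries of $\tA$ are independent, then $\|\tP-P\|_2=\Owhp(\rho_1\rho_3\sqrt{\log n})$.
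\end{cor}

This is~\cite[Theorem~6]{landa}, again without the factor $\rho_2$. For doubly stochastic scaling, both corollaries give Landa's rate $\sqrt{\log N/N}$. They are derived in Section~\ref{sec:corproofs}.

\section{An example}\label{sec:example}
Lemma~\ref{lem:stability} below shows that a relative error $\varepsilon$ in the line sums changes the factors by a ratio of at most $1+2(b/a)\varepsilon+O(\varepsilon^2)$. To test the coefficient $2b/a$, let $z=\sqrt{1+(1+b/a)\varepsilon}$ and consider
\[
B=\begin{pmatrix}b&a\\a&b\end{pmatrix},\qquad\qquad
D(z,z^{-1})\,B\,D(z^{-1},z)=\begin{pmatrix}b&az^2\\az^{-2}&b\end{pmatrix}.
\]
All line sums of $B$ equal $a+b$, and those of the second matrix lie between $(1-\varepsilon)(a+b)$ and $(1+\varepsilon)(a+b)$. For every $\alpha>0$, one of the row factors $\alpha z$ and $\alpha z^{-1}$ lies outside $(z^{-1},z)$. Since $z=1+\frac12(1+b/a)\varepsilon+O(\varepsilon^2)$, the coefficient in the deterministic lemma is optimal up to a factor of $4$, whatever normalization is used. We make no optimality claim for the probabilistic bound.

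\section{Proofs}\label{sec:proofs}

\subsection{Two lemmas for the proof of Theorem~\ref{thm:main}}\label{sec:lemmas}
Recall Hoeffding's inequality~\cite[Theorem~2]{hoeffding}: if $Z$ is a sum of independent random variables confined to intervals of lengths $\ell_1,\ldots,\ell_m$, then $\Pr\{|Z-\mathbb{E}Z|>\varepsilon\}\leq2\exp(-2\varepsilon^2/\sum_j\ell_j^2)$ for all $\varepsilon>0$. We apply it as in~\cite[Lemma~8]{landa}, but bound the products $x_iy_j$ directly.

\begin{lem}[Approximate scaling]\label{lem:sums}
In the setting of Theorem~\ref{thm:main}, with probability at least~\eqref{eq:prob}, every line sum of $D(\bx)\tA D(\by)$ is between $1-\delta/2$ and $1+\delta/2$ times its prescribed value.
\end{lem}

\begin{proof}
The entries of $A$ lie in $[a,b]$, so $s=\bx^TA\by\leq b\|\bx\|_1\|\by\|_1$. Multiplying the two equations in~\eqref{eq:scaling} gives
\begin{equation}\label{eq:product}
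r_ic_j=x_iy_j\,(A\by)_i(A^T\bx)_j\geq x_iy_j\,a^2\|\bx\|_1\|\by\|_1\geq x_iy_j\,\frac{a^2s}{b}.
\end{equation}
For fixed $i$, the sum $\sum_j x_i\tA_{i,j}y_j/r_i$ has mean $1$ and independent terms. By~\eqref{eq:product}, its $j$th term lies in an interval of length $bdc_j/(a^2s)=C_pc_j/(\sqrt2\,s)$. By Hoeffding's inequality, the sum differs from $1$ by more than $\delta/2$ with probability at most $2\exp(-\delta^2s^2/(C_p^2\|\bc\|_2^2))$. The same argument applies to each column, with $\br$ and $\bc$ exchanged. A union bound over the $M$ rows and $N$ columns gives~\eqref{eq:prob}.
\end{proof}

The second lemma is deterministic. It treats the two scalings symmetrically, and neither has to be exact.

\begin{lem}[Stability]\label{lem:stability}
Let $B$ be an $M\times N$ matrix with entries in $[a,b]$, where $a>0$, and let $0<p\leq1\leq q$. Let $(\bu,\bv)$ and $(\bu',\bv')$ be pairs of positive vectors with $\|\bv\|_1=\|\bv'\|_1$. Suppose that every line sum of $D(\bu')BD(\bv')$ is between $p$ and $q$ times the corresponding line sum of $D(\bu)BD(\bv)$. Then all the ratios $u_i'/u_i$ and $v_j'/v_j$ lie in $[1/L,L]$, where
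\[
L=1+\frac ba\left(\frac qp-1\right).
\]
\end{lem}

\begin{proof}
Let $t=\max_i u_i'/(pu_i)$, and let $k$ be an index attaining the maximum. Since $\bu'\leq pt\bu$, the hypothesis on column $j$ gives
\begin{equation}\label{eq:column}
p\,v_j(B^T\bu)_j\leq v_j'(B^T\bu')_j\leq pt\,v_j'(B^T\bu)_j.
\end{equation}
Hence $\bg=t\bv'-\bv$ is nonnegative, and so $\|\bg\|_1=(t-1)\|\bv\|_1$. The hypothesis on row $k$ gives
\begin{equation}\label{eq:row}
\frac qp\geq\frac{u_k'(B\bv')_k}{p\,u_k(B\bv)_k}=1+\frac{(B\bg)_k}{(B\bv)_k}\geq1+\frac{a\|\bg\|_1}{b\|\bv\|_1}=1+\frac ab\,(t-1).
\end{equation}
Thus $t\leq L$, and therefore $\bu'\leq pt\bu\leq L\bu$ and $\bv\leq t\bv'\leq L\bv'$. Exchanging the two pairs replaces $(p,q)$ by $(1/q,1/p)$ and leaves $L$ unchanged, so also $\bu\leq L\bu'$ and $\bv'\leq L\bv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
By Theorem~\ref{thm:existence}, $\tA$ has scaling factors $(\tx,\ty)$ with $\|\ty\|_1=\|\by\|_1$. They are unique, by Lemma~\ref{lem:stability} with $p=q=1$. A small relative change in the entries of a matrix causes a small relative change in its scaled line sums, so the same lemma with $p,q\to1$ shows that they are continuous in $\tA$, and hence measurable.

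On the event of Lemma~\ref{lem:sums}, apply Lemma~\ref{lem:stability} with $B=\tA$, $(\bu,\bv)=(\tx,\ty)$, $(\bu',\bv')=(\bx,\by)$, $p=1-\delta/2$ and $q=1+\delta/2$. All the ratios $\widetilde{x}_i/x_i$ and $\widetilde{y}_j/y_j$ then lie in $[1/L,L]$. Since $1-1/L\leq L-1$ and $\delta\leq1$,
\[
\mathcal{E}\leq L-1=\frac ba\cdot\frac{\delta}{1-\delta/2}\leq\frac{2b}{a}\,\delta. \tag*{\qedsymbol}
\]

\subsection{Proofs of Corollaries~\ref{cor:factors} and~\ref{cor:matrix}}\label{sec:corproofs}
Write $\kappa=b/a$. Every ratio $\tA_{i,j}/A_{i,j}$ lies in $[1/\kappa,\kappa]$, so the application of Lemma~\ref{lem:stability} above is valid almost surely with $(p,q)=(1/\kappa,\kappa)$. Consequently $\mathcal{E}\leq\kappa^3$ almost surely.

\begin{proof}[Proof of Corollary~\ref{cor:factors}]
Take $\delta=2\kappa^2\rho_1\sqrt{\log n}$. Since $C_p^2\leq2\kappa^4$, both exponentials in~\eqref{eq:prob} are at most $n^{-2}$. If $\delta\leq1$, Theorem~\ref{thm:main} gives $\mathcal{E}\leq2\kappa\delta$ with probability at least $1-4/n$. If $\delta>1$, then $\mathcal{E}\leq\kappa^3\delta$ almost surely.
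\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Let $\hP=D(\bx)\tA D(\by)$ and $\mu=\max_{i,j}x_iy_j$. By~\eqref{eq:product}, $\mu\sqrt{MN}\leq b\rho_3/a^2$. Each entry of $\tP-\hP$ has absolute value at most $b\mu\,\mathcal{E}(2+\mathcal{E})$. Bounding the operator norm by the Frobenius norm and using Corollary~\ref{cor:factors}, we get
\[
\|\tP-\hP\|_2\leq\kappa^2(2+\kappa^3)\rho_3\,\mathcal{E}=\Owhp(\rho_1\rho_3\sqrt{\log n}).
\]
For the remaining term we use, as Landa does, the following case of~\cite[Theorem~4.4.5]{vershynin}. If an $M\times N$ matrix has independent, centered entries bounded in absolute value by $b$, then for every $\tau>0$ its operator norm is at most $Cb(\sqrt M+\sqrt N+\tau)$ with probability at least $1-2e^{-\tau^2}$, where $C$ is an absolute constant. With $\tau=\sqrt N$, this gives
\[
\|\hP-P\|_2\leq\mu\|\tA-A\|_2=\Owhp\big(\rho_3(M^{-1/2}+N^{-1/2})\big).
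\]
By the Cauchy--Schwarz inequality, $M^{-1/2}$ and $N^{-1/2}$ are both at most $\rho_1$. Adding the two estimates completes the proof.
\end{proof}

\end{document}
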